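# Closed-loop Voronoi model learning can be inconsistent at long horizons for stable linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Voronoi reinforcement learning (VRL) algorithm of Fonteneau and Ernst solves a deterministic control problem on a nearest-neighbour model. Its solution can be applied in open loop or in closed loop. For contracting dynamics and Lipschitz rewards, the open-loop regret per stage vanishes with the sparsity of the sample, uniformly in the horizon $T$. We show that this guarantee does not extend to the closed loop.

In every dimension $d\ge2$, we construct an open set of stable linear systems with four actions and affine rewards, almost all of which have the following property. For Poisson samples of large intensity $n$, with probability bounded away from zero, the closed-loop regret is of order $T$ for all $T\ge Cn^{1/d}\log n$, while the open-loop regret is $O(\log n)$. This horizon is the shortest possible up to logarithmic factors. For a family of scalar linear systems, we find the limit law of the long-run closed-loop regret per stage, whose scale is $1/\log n$. We also determine the exact worst-case regret of both formulations over Lipschitz systems.

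## 1 Problem statement

Let $\mathcal X$ be a compact subset of Euclidean space $\mathbb R^d$, and let $\mathcal U=\{0,\dots,m-1\}$. A system evolves according to $x_{t+1}=f(x_t,u_t)$ and earns $\rho(x_t,u_t)$ at stage $t$. For each action, $f$ and $\rho$ are Lipschitz in the state, with constants $L_f,L_\rho>0$. A finite sequence of actions is called a *word*.

**Definition 1.1 (Regret)**
The return of $\mathbf u\in\mathcal U^T$ is $J^{\mathbf u}(x_0)=\sum_{t<T}\rho(x_t,u_t)$. Its regret is $\max_{\mathbf u'\in\mathcal U^T}J^{\mathbf u'}(x_0)-J^{\mathbf u}(x_0)$.

For each action $u$, the learner is given a finite set $S_u\subset\mathcal X$ and the exact values $f(z,u)$ and $\rho(z,u)$ for $z\in S_u$. We write $\phi_u(x)$ for the point of $S_u$ nearest to $x$.

**Definition 1.2 (Sparsity)**
$$\alpha=\max_{u\in\mathcal U}\ \sup_{x\in\mathcal X}\|\phi_u(x)-x\|.$$

Fonteneau and Ernst [3] prove that the regret of open-loop VRL tends to zero with $\alpha$ when $T$ is fixed. They also define a closed-loop formulation, without analysing it. We ask how far consistency extends when the loop is closed and $T$ grows with the sample. In this regime, consistency means that the regret divided by $T$ tends to zero.

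## 2 Feedback in model learning–type RL

Acting greedily on approximate values can multiply their error by the horizon [9]. Bounds with this extra factor are known for state aggregation [10, 11] and for quantized Lipschitz models [5]. In discounted problems, non-stationary policies can avoid the factor [8]. The matching examples known to us [10, 11] are finite problems designed together with their approximation. They do not show whether a fixed smooth system suffers as its model is refined.

For contracting systems, Kara and Yüksel [6] prove that the optimal average cost of a quantized model converges to the true one. Their guarantees for the resulting feedback policy assume a minorization condition, which deterministic systems with non-constant dynamics do not satisfy.

Theorem 4.1 below is in the tradition of the worst-case examples, and gives the exact constants for VRL. The main results are Theorems 4.7 and 4.12. There the system is fixed, linear and contracting, and the sample is random. The failure occurs on a set of systems of positive measure, and it disappears when the same model is used in open loop.

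Several ingredients are borrowed. Error bounds in terms of sparsity follow [4]. Spurious equilibria caused by rounding are the deadband effect of digital filters [1]. Identity (3) is reward shaping [7]. The covering condition in Definition 4.6 is the one used to build blenders [2].

## 3 The two formulations of the VRL algorithm

The Voronoi model is
$$\tilde f(x,u)=f(\phi_u(x),u),\qquad \tilde\rho(x,u)=\rho(\phi_u(x),u).$$
Let $\tilde Q_h(x,u)$ be the largest model return from $x$ among words of length $h$ that begin with $u$. Define $Q_h$ in the same way for the true system. Our results hold however ties between nearest points or between actions are broken.

### 3.1 Open-loop formulation

The algorithm applies a word of length $T$ that maximizes the model return from $x_0$. Its regret is denoted by $R^{\rm ol}_T(x_0)$.

### 3.2 Closed-loop formulation

At stage $t$, the algorithm observes the true state $x_t$ and applies an action $v_t$ that maximizes $\tilde Q_{T-t}(x_t,\cdot)$. Its regret is denoted by $R^{\rm cl}_T(x_0)$.

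## 4 Theoretical analysis of the closed-loop VRL algorithm

### 4.1 Exact worst-case regret

Put $C_h=L_\rho\sum_{t=0}^{h-1}\sum_{i=0}^{t}L_f^i$.

**Theorem 4.1 (Worst-case regret of both formulations)**
*Fix $T,L_f,L_\rho$ and $\alpha>0$. Over all state spaces, systems with these Lipschitz constants, initial states and samples of sparsity at most $\alpha$,*
$$\sup R^{\rm ol}_T=2\alpha C_T,\qquad \sup R^{\rm cl}_T=2\alpha\sum_{h=1}^TC_h. \tag{1}$$
*Both suprema are approached with two actions on rectangles in the plane.*

**Proof.** Apply one word from one state to both the system and the model. By induction, the sample state used by the model at stage $t$ is within $\alpha\sum_{i\le t}L_f^i$ of the true state. The two $h$-stage returns therefore differ by at most $\alpha C_h$. This gives the open-loop upper bound, and also $|\tilde Q_h-Q_h|\le\alpha C_h$. The closed-loop upper bound follows from
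$$R^{\rm cl}_T=\sum_{t<T}\Big(\max_uQ_{T-t}(x_t,u)-Q_{T-t}(x_t,v_t)\Big).$$

For the lower bounds, fix $0<\alpha''<\alpha'<\alpha$. Let $o_0=0$ and $o_{j+1}=L_fo_j+\alpha'$. Take vertical segments $E_T,\dots,E_1,D_1,\dots,D_T$, in this order, at abscissae $M(1+2/L_f)^i$, $0\le i<2T$. Their heights $y$ range over $[-o_{T+2},o_{T+2}]$. Define a system on these segments as follows.

- Both actions send each segment to its predecessor in the list, except that $E_T$ is sent to itself and action $0$ sends every $D_h$ to $E_1$.
- The height becomes $L_fy$, truncated to its range.
- The reward is $L_\rho y$, reduced by $2\alpha''C_h$ when action $1$ is used on $D_h$.

The map on abscissae is $(L_f/2)$-Lipschitz. Hence, for large $M$, the dynamics and rewards have the required constants on the union of the segments. Extend them to a wider rectangle by Kirszbraun's theorem, projecting the dynamics onto the rectangle.

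On $E_j$, sample both actions at heights $-o_{j+1}$ and $o_{j+2}$. On $D_h$, sample action $0$ at heights $-o_1$ and $o_2$, and action $1$ at height $o_1$. Then add sample states at horizontal distance more than $\alpha'$ from all segments until the sparsity is at most $\alpha$.

Start the model at height $0$ on $D_h$. If the first action is $0$, it uses the sample heights $-o_1,-o_2,\dots$, whatever follows. Under the word $(1,0,0,\dots)$, it uses $o_1,o_2,\dots$. At this state, therefore,
$$\tilde Q_h(\cdot,1)\ge\alpha'C_h-2\alpha''C_h>-\alpha'C_h=\tilde Q_h(\cdot,0).$$

Start the true system at height $0$ on $D_T$. Its height stays $0$, and the optimal return is $0$. The open loop loses at least $2\alpha''C_T$. The closed loop always chooses action $1$ and loses $2\alpha''\sum_hC_h$. Let $\alpha''\to\alpha$. ■

In particular, if $L_f<1$, then
$$\frac{R^{\rm ol}_T}{T}\le\frac{2L_\rho\,\alpha}{1-L_f},\qquad \frac{R^{\rm cl}_T}{T}\le\frac{L_\rho\,\alpha\,(T+1)}{1-L_f}. \tag{2}$$

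### 4.2 Stable linear systems and random samples

The following two assumptions hold from now on.

**Assumption 4.2 (Stable linear system)**
*The state space is the closed unit ball, and*
$$f(x,u)=Ax+b_u,\qquad \rho(x,u)=\langle g,x\rangle-c_u,$$
*with $b_0=0$, $c_0=0$, $\|A\|<1$ and $\|A\|+\|b_u\|\le1$. With $W(x)=\langle g,(I-A)^{-1}x\rangle$, the numbers $\Delta_u=c_u-W(b_u)$ are positive for $u\ne0$.*

Since $W(x)-W(Ax)=\langle g,x\rangle$, we have
$$\rho(x,u)=W(x)-W(f(x,u))-\Delta_u. \tag{3}$$
Call $\Delta(w)=\sum_t\Delta_{w_t}$ the *cost* of a word $w$. Summing (3) shows that
$$\text{the regret of } w \text{ is } \Delta(w)+O(1). \tag{4}$$
Unless stated otherwise, implied constants depend only on the system.

**Assumption 4.3 (Poisson samples)**
*The $n$-th sample is the union of the first $n$ batches of an i.i.d. sequence. In one batch, the states sampled for each action form a Poisson process of unit intensity on $\mathcal X$. These $m$ processes are either independent or all equal.*

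Thus each $S_u$ is Poisson with intensity $n$. A union bound over a net of $\mathcal X$ gives $\alpha=O((\log n/n)^{1/d})$ with probability tending to one. By (2), the open loop is consistent in probability for every sequence of horizons. The same holds for the closed loop when
$$T=o\big((n/\log n)^{1/d}\big). \tag{5}$$
We put $r=n^{-1/d}$ and $a=r(\log n)^2$, so that $\mathbb P(\alpha\le a)\to1$.

Under action $0$, the true system has a single equilibrium, but the model can have several.

**Definition 4.4 (Rest points and steering cost)**
Let $F=\tilde f(\cdot,0)$. A *rest point* is a fixed point $y$ of $F$, and its reward is $\tilde\rho(y,0)$. A model step is *idle* if it applies action $0$ at a rest point.

Suppose that one rest point $y^+$ has a larger reward than all the others. Its *basin* $\mathcal B$ is the set of states whose $F$-orbit reaches $y^+$. The *steering cost* $\Phi(x)$ is the least cost of a word that drives the model from $x$ to $y^+$.

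**Lemma 4.5 (Optimal words of the model)**
*There is a constant $C$, depending only on the system, with the following property. Let $N,P\ge1$ and $\sigma>0$. Suppose that every $F$-orbit reaches a rest point within $N$ steps, and that the reward of $y^+$ exceeds that of every other rest point by at least $\sigma$. Suppose also that $\Phi\le P$ on $\mathcal X$ and that $N\alpha\le1/C$. Then:*

*(i) Every model-optimal word, for any horizon and initial state, has at most $CP$ nonzero letters.*

*(ii) If $h\ge CP(N+1/\sigma)$ and $u$ maximizes $\tilde Q_h(x,\cdot)$, then*
$$\Delta_u+\Phi(\tilde f(x,u))\le\Phi(x)+CPN\alpha. \tag{6}$$

*(iii) If, in addition, $x$ is a rest point other than $y^+$, then $u\ne0$.*

**Proof.** Let $\gamma=\tilde\rho(y^+,0)$. Applying (3) at the sample states, we write the return of an $h$-stage model trajectory as
$$W(\tilde x_0)-W(\tilde x_h)+h\gamma-E,\qquad E=\sum_{t<h}\Big(\Delta_{u_t}+\gamma-W\big(\phi_{u_t}(\tilde x_t)-\tilde x_t\big)\Big). \tag{7}$$
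A rest point $y$ has reward $W(\phi_0(y)-y)$. So $\gamma=O(\alpha)$, and every term of $E$ is $\Delta_{u_t}+O(\alpha)$. An idle step contributes $0$ at $y^+$, and at least $\sigma$ elsewhere.

A word $w$ with $k$ nonzero letters has at most $k+(k+1)N$ steps that are not idle. If it has $I$ idle steps away from $y^+$, then
$$E\ge\Delta(w)-O((k+1)N\alpha)+\sigma I. \tag{8}$$

Let $w^*$ be a cheapest word from $x$ to $y^+$, with its idle steps removed. Its length is $O(PN)$. Following $w^*$ and then idling, with truncation at $h$ stages, gives $E\le\Phi(x)+O(PN\alpha)$. As $W$ is bounded, every optimal word has $E=O(P)$. For small $N\alpha$, (8) then gives $k=O(P)$ and $I=O(P/\sigma)$. This proves (i).

Now let $h\ge CP(N+1/\sigma)$, and take an optimal word beginning with $u$. For large $C$, its number of idle steps at $y^+$ exceeds the length of $w^*$. If its first step were idle at another rest point, we could delete that step and add an idle step at $y^+$, gaining at least $\sigma$. This proves (iii).

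Finally, let $w$ be the prefix that ends with the first idle step at $y^+$. Replace $w$ by $w^*$, and insert or delete later idle steps at $y^+$ to keep the length equal to $h$. The final state is unchanged. Optimality and (8) give $\Delta(w)\le\Phi(x)+O(PN\alpha)$. Since $w$ begins with $u$ and leads to $y^+$, (6) follows. ■

### 4.3 Inconsistency in dimension $d\ge2$

**Definition 4.6 (The class $\mathcal P_d(\theta_0)$)**
For $d\ge2$ and $0<\theta_0<1/3$, this is the set of parameters $(A,g,(b_u,c_u)_{u\ne0})$ with $m=4$ that satisfy Assumption 4.2 and the following conditions.

(a) The singular values of $A$ lie in $(1/3,2/5)$, and $\|b_u\|<1/2$.

(b) The matrix $A$ has simple eigenvalues $\mu>0$ and $\lambda=\mu^{1-\theta}$, where $0<\theta<\theta_0$. All its other eigenvalues have modulus less than $\mu$.

(c) There are linear forms $\xi_1,\xi_2$ of norm one with $\xi_1A=\lambda\xi_1$ and $\xi_2A=\mu\xi_2$, and a unit vector $v$ with $Av=\mu v$, such that
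$$\xi_2(v)>1/2,\qquad \xi_2(g)>\|g\|/2,\qquad \xi_2(b_u)>0\ \text{ for } u\ne0.$$

(d) For some $s>0$, the three intervals $\xi_1(b_u)+(-\lambda s,\lambda s)$, $u\neq0$, cover $[-s,s]$.

(e) $\max_{u\ne0}\Delta_u<2\min_{u\ne0}\Delta_u$.

This set is open. It is also nonempty: for small $\theta$, take
$$A=\mathrm{diag}(0.35^{1-\theta},0.35,0.34,\dots,0.34),\qquad g=(0,1,0,\dots,0),$$
with $s=3/10$ and, for $u\ne0$, $b_u=((u-2)/5,1/5,0,\dots,0)$ and $c_u=1$.

**Theorem 4.7 (Inconsistency of the closed-loop VRL algorithm)**
*For every $d\ge2$, there are $\theta_0,p_0>0$ such that Lebesgue-almost every system in $\mathcal P_d(\theta_0)$ has the following property under Assumption 4.3. There are $c,C>0$ such that, for all large $n$, with probability at least $p_0$,*
$$R^{\rm cl}_T(x_0)\ge cT\quad\text{and}\quad R^{\rm ol}_T(x_0)\le C\log n\qquad\text{for all }x_0\in\mathcal X\text{ and }T\ge Cn^{1/d}\log n. \tag{9}$$
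*Almost surely, (9) holds for infinitely many $n$.*

By (5), the horizon in (9) cannot be reduced by more than a power of $\log n$. The constants $\theta_0$, $p_0$ and $c$ given by the proof are small, and we have not optimized them.

The mechanism is as follows. The model has a spurious rest point that is slightly better than the true equilibrium. Its basin lies in a thin slab, and steering into that slab costs order $\log n$. The open loop pays this price at most once. The true state does not stop at the spurious point, so the closed loop pays again every $O(\log n)$ stages.

The proof uses four lemmas. Throughout, $n$ is large, and
$$N=\lceil\log_2(1/r)\rceil+3,\qquad \beta=\tfrac12\min_{u\ne0}\xi_2(b_u).$$
Write $\xi_2=\langle\nu,\cdot\rangle$, and let $\delta$ be a small absolute constant. Let $\mathcal E$ be the event that the following conditions hold.

- **(E1)** The set $S_0$ has exactly two points of norm less than $r$. One, $z^-$, is within $\delta r$ of $-r\nu/10$. The other, $z^+$, is within $\delta r$ of $r\nu/8$.
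- **(E2)** $\|\phi_0(x)-x\|\le\delta\sqrt{r\|x\|}$ whenever $r\le\|x\|\le1$.
- **(E3)** If the sets $S_u$ are independent, each $S_u$ with $u\ne0$ has exactly one point of norm less than $r$, and that point has norm at most $\delta r$.

**Lemma 4.8 (A spurious rest point with a thin basin)**
*We have $\mathbb P(\mathcal E)\ge2p_0$, where $p_0>0$ depends only on $d$. On $\mathcal E$:*

*(i) The rest points are $y^\pm=Az^\pm$, and every $F$-orbit reaches one of them within $N$ steps. The reward of $y^+$ exceeds that of $y^-$ by at least $\|g\|r/10$.*

*(ii) If $\|x\|\le r/100$, then $\tilde Q_h(x,\cdot)=\tilde Q_h(y^-,\cdot)$ for all $h$.*

*(iii) If $x\in\mathcal X$ and $A^jx\in\mathcal B$ for some $j\ge0$, then $|\xi_1(x)|\le400r^\theta$.*

**Proof.** Divide $\{r\le\|x\|\le1\}$ into shells with inner radii $2^kr$, the last shell having a ratio of radii in $[2,4)$. Divide shell $k$ into $O(2^{kd/2})$ cells of diameter at most $\delta2^{k/2}r$ and volume at least $c'2^{kd/2}r^d$, with constants depending only on $d$ and $\delta$. Condition (E2) holds if $S_0$ meets every cell. This has probability at least
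$$\prod_{k\ge0}\big(1-e^{-c'2^{kd/2}}\big)^{O(2^{kd/2})}>0.$$
Conditions (E1) and (E3) are independent of the points in these cells. Their probability is positive and does not depend on $n$. This proves the bound on $\mathbb P(\mathcal E)$.

*States $e$ with $\|e\|<r$.* By (E1), and up to an error $O(\delta r)$ in the threshold, $e$ is closer to $z^+$ than to $z^-$ exactly when $\xi_2(e)>r/80$. If $\|e\|\le0.42r$, then $\|e-z^-\|<0.58r$, so $\phi_0(e)\in\{z^-,z^+\}$.

Since $\xi_2(y^+)>r/25$ and $\xi_2(y^-)<0$, both $y^+$ and $y^-$ are rest points. Their rewards differ by $\langle g,z^+-z^-\rangle\ge\|g\|r/10$. For $\|x\|\le r/100$, we get $\phi_0(x)=z^-=\phi_0(y^-)$. Also $\phi_u(x)=\phi_u(y^-)$ for $u\ne0$, either by (E3) or because $S_u=S_0$. This proves (ii).

Suppose now that $z=\phi_0(e)\notin\{z^-,z^+\}$, and put $t=\|e\|/r\in(0.42,1)$. Then $\|z\|\ge r$, and (E2) at $e/t$ gives $\|z-e\|\le(1-t+\delta)r$. The identity
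$$\|z-e\|^2=t\|z-e/t\|^2+(1-t)\|z\|^2-t(1-t)r^2$$
yields $\|z-e/t\|\le3\sqrt\delta\,r$. Hence $\|F(e)\|\le0.42r$ and
$$\xi_2(F(e))=(\mu/t)\,\xi_2(e)+O(\sqrt\delta\,r),\qquad 1/3<\mu/t<1.$$
The constants in the errors $O(\delta r)$ and $O(\sqrt\delta\,r)$ are absolute. For small $\delta$, every $e$ with $\|e\|<r$ therefore satisfies $F^2(e)\in\{y^-,y^+\}$ and
$$\xi_2(e)\ge r/20\ \Longrightarrow\ e\in\mathcal B\ \Longrightarrow\ \xi_2(e)\ge r/100. \tag{10}$$

*General states.* If $\|x\|\ge r$, then (a) and (E2) give $\|x\|/4\le\|F(x)\|\le\|x\|/2$. This completes the proof of (i).

For any $x$, let $e=F^J(x)$ be the first point of its orbit with norm less than $r$. Then $\|F^{J-k}(x)\|\le4^kr$ for $k\le J$. Summing the rounding errors, we obtain
$$\|e-A^Jx\|\le\sum_{k\ge1}(2/5)^k\,\delta\,2^kr=4\delta r,\qquad\text{and}\qquad \|e\|\ge r/4\ \text{ if }J\ge1. \tag{11}$$

For (iii), apply (10) and (11) to the orbit of $A^jx$, and put $k=J+j$. We get $\mu^k\ge\mu^k\xi_2(x)\ge r/200$ and $\lambda^k|\xi_1(x)|\le2r$. The claim follows because $\lambda^k=(\mu^k)^{1-\theta}\ge r^{1-\theta}/200$. ■

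**Lemma 4.9 (The basin can be reached)**
*On $\mathcal E\cap\{\alpha\le a\}$, we have $\Phi\le\theta N\max_u\Delta_u$ on $\mathcal X$. Consequently, every cheapest word to $y^+$ has at most $2\theta N$ nonzero letters.*

**Proof.** By (d), every $t\in[-s,s]$ equals $\lambda t'+\xi_1(b_u)$ for some $t'\in[-s,s]$ and $u\ne0$. Iterate this $\ell=\lfloor\theta N\rfloor$ times, starting from $t=0$. We obtain a word of $\ell$ nonzero letters under which the true system maps $\xi_1$ to $\lambda^\ell(\xi_1-t_\ell)$, where $|t_\ell|\le s$.

Apply this word in the model from any state. The endpoint $x$ is within $a$ of the true endpoint. Since $\lambda<2/5$,
$$|\xi_1(x)|\le\lambda^\ell(1+s)+a=o(r^\theta),\qquad \xi_2(x)\ge2\beta-\mu^\ell-a\ge\beta.$$

Take $J\ge1$ and $e$ as in (11). Then $\mu^J\le2r/\beta$, so $J\to\infty$ and $\lambda^J\xi_1(x)=o(r)$. By (b), the spectral decomposition of $A$ gives $A^Jx=\zeta v+o(r)$, where $\zeta=\mu^J\xi_2(x)/\xi_2(v)>0$.

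Now (11) implies $\zeta\ge r/5$, and (c) then gives $\xi_2(e)\ge r/20$. So $x\in\mathcal B$ by (10). The last assertion follows from (e). ■

Call a trajectory *mixed* if each of its steps uses either $f$ or $\tilde f$. For a word $w$ of length $N$, put $\bar x(w)=\sum_{j=1}^NA^{N-j}b_{w_j}$. When $\alpha\le a$, every mixed trajectory driven by $w$, from any initial state, ends at a point $x$ with
$$\|x-\bar x(w)\|\le(2/5)^N+a\sum_{k\ge1}(2/5)^k\le2a. \tag{12}$$

For $0<\varepsilon\le1$, a word of length $N$ is *$\varepsilon$-light* if its last letter is nonzero and it has at most $\varepsilon N$ nonzero letters. There are at most $2^{\psi(\varepsilon)N}$ such words, where $\psi(\varepsilon)=\varepsilon\log_2(3\mathrm e/\varepsilon)$. The function $\psi$ is increasing and tends to zero with $\varepsilon$.

**Lemma 4.10 (Very light words miss the basin)**
*For almost every system in $\mathcal P_d(\theta_0)$, there is $\varepsilon\in(0,\theta]$ such that the following holds on $\mathcal E$ for all large $n$. If $w$ is $\varepsilon$-light and $\|x-\bar x(w)\|\le2a$, then $A^jx\notin\mathcal B$ for all $j\ge0$.*

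**Proof.** Fix $A$, and choose $\varepsilon\le\theta$ with $\psi(\varepsilon)\le\theta/4$. If $w$ ends with $u\ne0$, then $\xi_1(\bar x(w))$ is a linear combination of $\xi_1(b_1),\xi_1(b_2),\xi_1(b_3)$ in which $\xi_1(b_u)$ has coefficient at least one. The inputs $(b_1,b_2,b_3)$ allowed by (a) for which $|\xi_1(\bar x(w))|\le2^{-\theta N/2}$ therefore have measure $O(2^{-\theta N/2})$.

The union of these sets over all $\varepsilon$-light words has measure $O(2^{-\theta N/4})$, which is summable in $N$. By the Borel–Cantelli lemma and Fubini's theorem, almost every system satisfies
$$|\xi_1(\bar x(w))|>2^{-\theta N/2}>400r^\theta+2a$$
for all large $n$ and all $\varepsilon$-light $w$. Lemma 4.8(iii) gives the result. ■

The function $\Phi$ is discontinuous, so (6) does not by itself control the true trajectory. The next lemma supplies that control.

**Lemma 4.11 (Transfer of steering costs)**
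*If $\theta_0$ is small enough in terms of $d$, the following holds on $\mathcal E\cap\{\alpha\le a\}$, outside an event of probability $o(1)$. Let $x$ and $x'$ be endpoints of mixed trajectories driven by the same word of length $N$ with at most $\theta N$ nonzero letters. If $x\notin\mathcal B$, then $\Phi(x')\le\Phi(x)$.*

**Proof.** *Step 1: independent roundings merge two points.* Let $\Pi$ be a Poisson process of intensity $n$ on $\mathbb R^d$. Let $G(y)$ be $A$ times the point of $\Pi$ nearest to $y$. The mean distance from $y$ to $\Pi$ is $m_dr$, where $m_d$ depends only on $d$.

For $y\ne y'$, put $t=\|y-y'\|/r$. Then
$$\mathbb E\|G(y)-G(y')\|/r\le0.4\,t+0.8\,m_d.$$
If $t\le t_0:=2m_d+1$, then $G(y)=G(y')$ with probability at least some $q=q(d)>0$. Indeed, it suffices that $\Pi$ have exactly one point within $(2t_0+1)r$ of $y$, and that this point be within $r$ of $y$.

Put $\kappa=(m_d+1)/q$ and $V(y,y')=(\|y-y'\|/r+\kappa)\mathbf 1_{y\ne y'}$. In both cases $t\le t_0$ and $t>t_0$, we get
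$$\mathbb E\,V(G(y),G(y'))\le0.8\,t+\kappa-0.4\le(1-\eta)\,V(y,y'), \tag{13}$$
where $\eta=\min(0.2,\,0.4/\kappa)$.

*Step 2: the model merges a ball.* Fix a word $w$ of length $N$ with nonzero last letter, and put $p=\bar x(w)$. Then $\|p\|\le5/6$ and $\xi_2(p)\ge2\beta$. Let $M=\lfloor N/4\rfloor$. For $0\le j<M$, let $K_j$ be the closed ball of radius $3a$ around $A^jp$. These balls lie in $\mathcal X$. They are disjoint, since their centres are at least $\beta3^{-M}$ apart and $a=o(3^{-M})$.

We can therefore extend the restrictions $S_0\cap K_j$ to independent Poisson processes $\Pi_j$ on $\mathbb R^d$, with associated maps $G_j$. Suppose that $\alpha\le a$ and $\|y-A^jp\|\le2a$. Then the nearest points to $y$ in $S_0$ and in $\Pi_j$ coincide and lie in $K_j$. Moreover, $\|F(y)-A^{j+1}p\|\le2a$.

Thus $F$ sends the ball of radius $2a$ around $p$ into the finite set $A(\Pi_0\cap K_0)$. Almost surely on $\{\alpha\le a\}$, the next $M-1$ iterates of $F$ on this set are given by $G_1,\dots,G_{M-1}$. The expected number of pairs in the set, and their initial values of $V$, are bounded by powers of $\log n$. Conditioning on $\Pi_0$ and iterating (13) gives
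$$\mathbb P\big(\alpha\le a\text{ and }F^M\text{ is not constant on this ball}\big)\le(\log n)^{O(1)}(1-\eta)^{M-1}\le2^{-\eta'N},$$
where $\eta'>0$ depends only on $d$.

Choose $\theta_0$ with $\psi(3\theta_0)<\eta'$. By a union bound, outside an event of probability $o(1)$, the map $F^M$ is constant on the ball of radius $2a$ around $\bar x(w)$ for every $3\theta$-light word $w$.

*Step 3: transfer.* Let $w$ be the word in the statement, and take a cheapest word from $x$ to $y^+$. It has a nonzero letter because $x\notin\mathcal B$. Let $w^*$ be its prefix ending with the last nonzero letter.

By Lemma 4.9, the last $N$ letters of the concatenation $ww^*$ form a $3\theta$-light word $w'$. Apply $w^*$ in the model from $x$ and from $x'$. By (12), both endpoints are within $2a$ of $\bar x(w')$, so their $F$-orbits merge. The first endpoint is in $\mathcal B$, hence so is the second. Therefore $\Phi(x')\le\Delta(w^*)=\Phi(x)$. ■

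**Proof of Theorem 4.7.** Take $\theta_0$ from Lemma 4.11, and a system to which Lemma 4.10 applies. With probability at least $p_0$, the event $\mathcal E\cap\{\alpha\le a\}$ occurs and the conclusion of Lemma 4.11 holds. We work on this event.

Lemma 4.5 applies with $P=O(N)$ and $\sigma=\|g\|r/10$. Its part (i) and (4) give $R^{\rm ol}_T=O(\log n)$. Its parts (ii) and (iii) apply at all stages $t\le T-H$, where $H=O(N/r)=O(n^{1/d}\log n)$. We consider only these stages.

After $N$ consecutive zero actions, the true state has norm at most $(2/5)^N\le r/100$. By Lemmas 4.8(ii) and 4.5(iii), the next action is nonzero. So any $N+1$ consecutive stages contain a nonzero action.

We claim that any $3N$ consecutive stages contain more than $\varepsilon N$ nonzero actions. Suppose not, and number the offending stages $1,\dots,3N$. Choose $\tau\in[N,2N]$ with $v_\tau\ne0$. For $\tau\le i\le\tau+N$, put $\hat x_{i+1}=\tilde f(x_i,v_i)$. Both $x_{i+1}$ and $\hat x_{i+1}$ are endpoints of mixed trajectories driven by $(v_{i-N+1},\dots,v_i)$, a word with at most $\varepsilon N$ nonzero letters.

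Neither of these two points is in $\mathcal B$:

- If $v_i\ne0$, this follows from (12) and Lemma 4.10.
- If $v_i=0$, let $i'\in[\tau,i)$ be the latest stage with a nonzero action. Then $x_i$ and $x_{i+1}$ have the form $A^jx_{i'+1}$, so Lemma 4.10 excludes them from $\mathcal B$. It follows that $\hat x_{i+1}=F(x_i)\notin\mathcal B$.

Lemma 4.11 and (6) now give
$$\Phi(x_{i+1})\le\Phi(\hat x_{i+1})\le\Phi(x_i)-\Delta_{v_i}+O(N^2a).$$
Put $w=(v_{\tau+1},\dots,v_{\tau+N})$. Summing over $i$ and using $N^3a\to0$, we obtain
$$\Delta_{v_\tau}+\Delta(w)+\Phi(x_{\tau+N+1})\le\Phi(x_\tau)+o(1). \tag{14}$$

On the other hand, the action $v_\tau$ can be skipped. Let $x'$ be the endpoint of the model trajectory driven by $w$ from $x_\tau$. Lemma 4.11, applied to $x_{\tau+N+1}$ and $x'$, gives
$$\Phi(x_\tau)\le\Delta(w)+\Phi(x')\le\Delta(w)+\Phi(x_{\tau+N+1}). \tag{15}$$
Together, (14) and (15) imply $\Delta_{v_\tau}\le o(1)$. This is false for large $n$, and the claim is proved.

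By (4), we conclude that
$$R^{\rm cl}_T(x_0)\ge\varepsilon N\Big\lfloor\frac{T-H}{3N}\Big\rfloor\min_{u\ne0}\Delta_u-O(1),$$
which gives (9).

Finally, consider the event that, for infinitely many $n$, (9) holds under every way of breaking ties. It has probability at least $p_0$. It is unchanged by finite permutations of the batches, so the Hewitt–Savage zero–one law gives it probability one. ■

### 4.4 A logarithmic rate in dimension one

For the scalar systems below, the best rest point can be reached at bounded cost. The loss due to feedback is then smaller, but it can occur with probability close to one. Take $\mathcal X=[-1,1]$, $\mathcal U=\{0,1\}$ and
$$f(x,u)=Lx+bu,\qquad \rho(x,u)=x-c_1u, \tag{16}$$
where $1/2<L<1$, $0<b\le1-L$ and $\Delta_1=c_1-b/(1-L)>0$. For every horizon, the optimal word consists of zeros.

Consider a Poisson process of unit intensity on $\mathbb R$. Let $p_L$ be the probability that it has a point $z$ that is its nearest point to $Lz$ and lies strictly to the right of its nearest point to $0$.

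**Theorem 4.12 (Limit law of the long-run regret)**
*Consider (16) under Assumption 4.3, with a fixed $x_0\in(0,1]$. With probability tending to one, $R^{\rm ol}_T(x_0)=0$ for all $T$. As $n\to\infty$, both*
$$\log n\cdot\liminf_{T\to\infty}\frac{R^{\rm cl}_T(x_0)}T\qquad\text{and}\qquad\log n\cdot\limsup_{T\to\infty}\frac{R^{\rm cl}_T(x_0)}T$$
*converge in law to a variable equal to $\Delta_1\log(1/L)$ with probability $p_L$, and to $0$ otherwise. Moreover,*
$$p_L\ge1-\prod_{j\ge1}\big(1-(2L-1)^j\big). \tag{17}$$

For example, (17) gives $p_L>0.99$ when $L=0.9$.

**Proof.** Let $z_0=\phi_0(0)$. With probability tending to one, the following hold:

- The sparsity is at most $a$.
- The set $S_0$ has $O(\log^2n)$ points within $2a/(1-L)$ of $0$.
- Both $z_0$ and the boundary of its Voronoi cell in $S_0$ are at distance more than $1/(n\log n)$ from $0$.

The map $F$ is nondecreasing, so its orbits are monotone. Also $|F(x)|\le L|x|+La$, so they stay within $a/(1-L)$ of $0$ after $O(\log n)$ steps. Each orbit thus reaches a rest point within $N=O(\log^2n)$ steps.

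The rest points are the numbers $Lz$ with $\phi_0(Lz)=z$, and the reward of $Lz$ is $z$. One of them is $Lz_0$, because the cell of $z_0$ is an interval containing $0$. The best one, $y^+$, is the largest, and $y^+\le a/(1-L)$. By monotonicity, $[y^+,1]\subset\mathcal B$. A bounded number of actions $1$ brings any model state above $b/2$, so $\Phi=O(1)$. Hence Lemma 4.5 applies with $P=O(1)$ and some $\sigma>0$ that depends on the sample.

*Open loop.* We have $x_0\in\mathcal B$, so the zero word has $E=o(1)$ in (7), uniformly in $T$. By (8), every other word has $E\ge\Delta_1-o(1)$. Its true endpoint is at least that of the zero word, and model endpoints differ from true ones by $O(a)$. Since $W$ is increasing, (7) shows that the zero word is the only model-optimal word.

*Closed loop.* Parts (ii) and (iii) of Lemma 4.5 apply at all stages except the last $H$, where $H$ does not depend on $T$. We may ignore these last stages. The true state is always positive, and by (6) the algorithm chooses action $0$ throughout $\mathcal B$.

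Suppose that $y^+=Lz_0$. Then $F(x)\ge F(0)=y^+$ for $x\ge0$, so $[0,1]\subset\mathcal B$. By (4), the regret per stage tends to zero as $T\to\infty$.

Suppose instead that $y^+>Lz_0$. Lemma 4.5(iii) gives $\tilde Q_h(Lz_0,1)>\tilde Q_h(Lz_0,0)$. The function $\tilde Q_h(\cdot,1)$ is nondecreasing, because the model dynamics and rewards are nondecreasing in the state. The function $\tilde Q_h(\cdot,0)$ is constant on the cell of $z_0$. Hence action $1$ is chosen at every $x\ge Lz_0$ in that cell.

If $z_0<0$, this set of states contains $[0,1/(n\log n)]$. If $z_0>0$, it contains $[Lz_0,z_0]$, which a decreasing orbit of $x\mapsto Lx$ cannot skip.

After an action $1$, the state lies in $[b,1]$. The next action $1$ cannot occur before the state has fallen to $a/(1-L)$. It occurs at the latest when the state first falls below $1/(n\log n)$. Successive actions $1$ are therefore
$$(1+o(1))\,\frac{\log n}{\log(1/L)}$$
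stages apart, uniformly, and the first one occurs after a delay of the same order. By (4), both quantities in the theorem equal $\Delta_1\log(1/L)+o(1)$.

Rescaling $S_0$ by $n$ shows that $\mathbb P(y^+>Lz_0)\to p_L$. This proves the convergence in law.

For (17), let $z_1<z_2<\cdots$ be the positive points of the limiting Poisson process. The point $z_{j+1}$ is nearest to $Lz_{j+1}$ when $z_j/z_{j+1}<2L-1$. These ratios are independent, with $\mathbb P(z_j/z_{j+1}<t)=t^j$ for $t\in[0,1]$. The bound follows. ■
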